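# A local Kraft inequality for adaptation under probabilistic error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian observations are considered whose mean lies in one of countably many convex sets. The general theory of adaptive estimation of linear functionals pays for the logarithm of the number of sets. For affine subspaces it is shown that this number can be replaced by a local multiplicity, a weighted count of the subspaces passing near a single point. The dimensions are arbitrary and every two subspaces may intersect. The same holds for general convex sets if the multiplicity is computed after a fixed dilation of each set. The functional need only have convex level sets.

The main step converts weights satisfying a local form of Kraft's inequality into data-dependent weights satisfying the usual one. For affine subspaces the local inequality is also necessary, up to a constant factor in the sample size and a squaring of the weights. This characterizes when the true subspace can be identified. A lower bound for an associated linear functional shows that the multiplicity of affine subspaces is the correct price, up to constants.

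## 1. Introduction

A basic question in nonparametric estimation is how much is lost by not knowing which of several parameter spaces contains the unknown function. Under probabilistic error the accuracy of an estimator of a functional $T$ over a space $G$, and its benchmark, are

$$r(\hat T,G,\alpha)=\inf\Big\{r:\sup_{f\in G}P_f(|\hat T-Tf|>r)\le\alpha\Big\},\qquad r(G,\alpha)=\inf_{\hat T}r(\hat T,G,\alpha).$$

For linear $T$ these quantities are studied through the ordered modulus of continuity

$$\omega(\epsilon,F,F')=\sup\{Tg-Tf:\ \|g-f\|\le\epsilon,\ f\in F,\ g\in F'\},\qquad \omega(\epsilon,F)=\omega(\epsilon,F,F).$$

Donoho and Liu [7] and Donoho [6] treated one convex space. Cai and Low [5] considered $k$ pairwise intersecting convex spaces $F_j$ and the unions $G_j=F_1\cup\dots\cup F_j$. At noise level $n^{-1/2}$ and for $\alpha<1/2$ they constructed one estimator such that, for all $j$,

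$$\frac12\,\omega\Big(\frac{2z_\alpha}{\sqrt n},G_j\Big)\le r(G_j,\alpha)\le r(\hat T,G_j,\alpha)\le\frac{13}2\,\omega\Big(\frac{z_{\alpha/2k}}{\sqrt n},G_j\Big),\tag{1}$$

where $z_\alpha$ is the upper normal quantile. The two sides differ by a factor of order $\sqrt{\log k}$, and they gave an example in which this factor is needed. This leaves open which feature of a large collection is responsible for the loss.

The available general methods do not answer this question.

- The bounds of Cai and Low [4] and Juditsky and Nemirovski [11] also depend on $\log k$. In model selection [2,12], $1/k$ is replaced by weights subject to Kraft's inequality $\sum w_j\le1$, so every space is still counted.
- The multiple tests of Goldenshluger, Juditsky and Nemirovski [9] exploit distances between pairs of spaces. In the setting of (1) these distances all vanish.
- The local entropy method of Le Cam [13] and Birgé [3] counts locally, but it counts points and so pays for the dimension of the spaces.
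- Testing each space separately pays for its codimension $D$, since a separation of order $D^{1/4}n^{-1/2}$ is required [1].

We show that for affine subspaces $k$ can be replaced by the *local multiplicity*

$$m(\kappa)=\sup_z\sum_j e^{-\kappa\, d(z,F_j)^2},\tag{2}$$

where $d$ denotes distance and $\kappa$ is an absolute constant times $n$. The number of spaces, their dimensions and their codimensions play no further role. For other convex sets the result holds with each $F_j$ in (2) slightly dilated. We do not know whether the dilation can be removed.

Section 2 gives the main theorem and its converse. Section 3 applies it to adaptation, for linear and certain nonlinear functionals. Section 4 contains a lower bound and examples, including an infinite pairwise intersecting collection over which adaptation is free. Proofs are in Section 5.

## 2. A local Kraft inequality

Let $f$ belong to a separable Hilbert space $\mathbb H$. We observe

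$$Y(v)=\langle f,v\rangle+n^{-1/2}W(v),\qquad v\in\mathbb H,$$

where $W$ is the isonormal Gaussian process. This covers the white noise and sequence models. Procedures may be randomized.

Let $F_1,F_2,\dots$ be a finite or countable collection of nonempty convex subsets of $\mathbb H$. For $\eta\ge0$ define the dilation

$$F^\eta=\{f+\eta(f-g):f,g\in F\}.$$

An affine subspace is unchanged by dilation. A set with a center of symmetry is scaled by $1+2\eta$ about that center. Write $m_\eta(\kappa)$ for (2) with $F_j^\eta$ in place of $F_j$, and put

$$c_\eta=\frac{\eta}{4(1+2\eta)^3},\qquad\text{so that }c_{1/4}=\frac1{54}.$$

Weights $w_j>0$ satisfy the *local Kraft inequality* $K(\kappa,\eta)$ if

$$\sum_j w_j\,e^{-\kappa\, d(z,F_j^\eta)^2}\le1\qquad\text{for every }z\in\mathbb H.\tag{3}$$

This forces $w_j\le1$, but $\sum w_j$ may be infinite. When $m_\eta(\kappa)$ is finite, the constant weights $1/m_\eta(\kappa)$ satisfy (3).

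**Theorem 1.** *(i) Let $\eta>0$ and suppose that $(w_j)$ satisfies $K(c_\eta n,\eta)$. Then there are statistics $\hat p_j\ge0$ such that*

$$\sum_j\hat p_j\le1\qquad\text{and}\qquad\sup_{f\in F_j}E_f\,\hat p_j^{-1/2}\le\frac1{w_j}\quad\text{for all }j.\tag{4}$$

*(ii) Conversely, if statistics $\hat p_j\ge 0$ satisfy (4), then $(w_j^2)$ satisfies $K(n,0)$.*

Thus the data provide ordinary Kraft weights which give the true space a weight of at least $(\alpha w_j)^2$, with probability at least $1-\alpha$. After sample splitting they can be used in any procedure that requires Kraft's inequality.

A first consequence concerns identification. Let $\ell(n,\alpha)$ be the least integer $\ell$ for which some data-dependent list of at most $\ell$ indices contains $j$ with probability at least $1-\alpha$, for every $j$ and $f\in F_j$. Set $\ell(n,\alpha)=\infty$ if there is none. Let $\alpha^*(n)$ be the minimax error probability when a single index must be chosen.

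**Corollary 1.** *For any finite or countable collection of affine subspaces and $0<\alpha<1$,*

$$(1-\alpha)^2\,m(n)\le\ell(n,\alpha)\le\alpha^{-2}\,m(n/54)^2,$$

$$1-m(n)^{-1/2}\le\alpha^*(n)\le(1+\sqrt2)\,\big(m(n/54)-1\big).$$

*For general convex sets the same bounds hold with $m_\eta(c_\eta n)$ in place of $m(n/54)$, for any $\eta>0$.*

The lower bounds use one point from each space, as in Fano's method. The upper bounds show that for affine subspaces, up to the stated constants and powers, mixtures over the spaces create no further obstruction.

The difficulty in Theorem 1 is that (3) concerns points close to the spaces, whereas $Y$ may be very far from all of them. The proof finds a suitable point by fitting to the law of $Y$ a Gaussian mixture whose variance is deliberately too large. Stein's identity shows that a randomly selected center of this mixture solves a resolvent equation. The series solution of that equation places the center near the dilation of the true space.

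## 3. Adaptation

Say that $T$ has *convex level sets on* $F$ if $\{f\in F:Tf\le t\}$ and $\{f\in F:Tf\ge t\}$ are convex for all $t$. Linear functionals on convex sets have this property. So do their ratios when the denominator is positive, and the location of the minimum of a strictly convex function on an interval. The ordered modulus is defined as before, with $\sup\emptyset=-\infty$. Let $\bar\Phi$ be the standard normal tail function.

### 3.1. Two parameter spaces

The procedures in [4,5] are built from linear estimators with one-sided bias bounds. The following result replaces them and does not require $T$ to be linear.

**Proposition 1.** *Let $T$ have convex level sets on $F$ and on $F'$. Let $\epsilon,\epsilon'>0$ and $r,r'\in[0,\infty]$ satisfy $\omega(\epsilon+\epsilon',F,F')\le r+r'$. Then there is an estimator $\hat T$ with values in $[-\infty,\infty]$ such that, for all $f\in F$ and $g\in F'$,*

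$$P_f(\hat T>Tf+r)\le2\bar\Phi(\sqrt n\,\epsilon'),\qquad P_g(\hat T<Tg-r')\le2\bar\Phi(\sqrt n\,\epsilon).$$

Such functionals were treated by bisection in [11], following [7]. The guarantee in [11] involves a union bound over the bisection steps and hence depends on the range of $T$. Here that union bound is replaced by the factor 2.

### 3.2. Countably many parameter spaces

Fix $0<\alpha<1$ and $\eta>0$. Suppose that $T$ has convex level sets on each $F_j$ and that $(w_j)$ satisfies $K(c_\eta n/2,\eta)$. Set

$$\epsilon_j=\sqrt{\frac{12}n\log\frac3{\alpha w_j}}\,,$$

and choose radii $r_j\in[0,\infty]$ with

$$r_i+r_j\ge\omega(\epsilon_i+\epsilon_j,F_i,F_j)\qquad\text{for all }i,j.\tag{5}$$

Adding and subtracting an independent copy of the noise gives two independent observations, each with sample size $n/2$. The estimator is constructed as follows.

1. Compute the statistics of Theorem 1 from the first observation, and let $L=\{j:\hat p_j\ge(\alpha w_j/2)^2\}$.
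2. From the second observation compute the estimators $\hat T_{i,j}$ of Proposition 1, with $(F,\epsilon,r)=(F_i,\epsilon_i,r_i)$ and $(F',\epsilon',r')=(F_j,\epsilon_j,r_j)$.
3. Put $\hat T=\inf_{i\in L}\sup_{j\in L}\hat T_{i,j}$, and replace an infinite value by $0$.

The min–max combination in the last step is taken from [11].

**Theorem 2.** *Under these assumptions, $r(\hat T,F_j,\alpha)\le r_j$ for all $j$. If the weights are nonincreasing, the radii can be chosen so that*

$$r(\hat T,G_j,\alpha)\le\omega\left(7\sqrt{\frac1n\log\frac3{\alpha w_j}}\,,\ G_j\right)\qquad\text{for all }j.\tag{6}$$

In the setting of (1) this has the following consequence.

**Corollary 2.** *Let $T$ be linear and let the convex sets $F_j$, possibly infinitely many, intersect pairwise. Suppose that $m=m_\eta(c_\eta n/2)$ is finite for some $\eta>0$. For $0<\alpha<1/2$ there is an estimator with*

$$r(\hat T,G_j,\alpha)\le\frac{7\sqrt{\log(3m/\alpha)}}{z_\alpha}\;r(G_j,\alpha)\qquad\text{for all }j.$$

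*For affine subspaces one may take $m=m(n/108)$.*

Full rate adaptation is therefore possible whenever this multiplicity stays bounded, however many spaces there are.

**Remark.** If all the spaces share a point, then (3) is the usual Kraft inequality and localization gains nothing. The dilation of a convex cone is its linear span, so (3) does not exploit conic constraints. The procedures in Theorem 1 and Proposition 1 are obtained by a minimax argument, and no claim is made about their computational cost.

## 4. Examples

### 4.1. A nearly black object with side information

A particular functional may be easy to estimate even if the multiplicity is large. However, every collection gives rise to a linear problem in which the multiplicity must be paid for.

Let $(e_j)$ be the standard basis of $\ell_2$. In $\mathbb H\oplus\ell_2$ put

$$\tilde F_j=\{(f,te_j):f\in F_j,\ t\in\mathbb R\},\qquad\tilde G=\bigcup_j\tilde F_j,\qquad T(f,b)=\sum_ib_i .$$

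The second component is the nearly black object of [5] with one nonzero entry. The first component carries side information about its position. Always $\omega(\epsilon,\tilde G)\le\sqrt2\,\epsilon$.

**Theorem 3.** *For any finite or countable collection of affine subspaces and $0<\alpha<1/2$,*

$$\frac12\sqrt{\frac{\log\big(1+4(1-2\alpha)^2m(n)\big)}n}\ \le\ r(\tilde G,\alpha)\ \le\ 10\sqrt{\frac{\log\big(3\,m(n/108)/\alpha\big)}n}.$$

*For general convex sets the same bounds hold with $m_\eta(c_\eta n/2)$ in place of $m(n/108)$, for any $\eta>0$.*

The multiplicity cannot be seen from pairs of spaces. To show this, take $3\le k\le\infty$ indices. Let $\mathbb H$ be the orthogonal sum of planes, one for each set $\tau$ of three indices. In the plane $\tau$ choose unit vectors $v_{\tau j}$, $j\in\tau$, with sum zero. For $\rho\ge0$ let

$$F_j=\big\{f:\ \langle f,v_{\tau j}\rangle=3\rho\,1(j=\max\tau)\ \text{ for all }\tau\ni j\big\}.$$

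For each $j$ only finitely many right-hand sides are nonzero. Two spaces impose at most two constraints in each plane, and these are linearly independent. Hence any two spaces intersect. For every $\rho$, therefore, $\omega(\epsilon,\tilde F_i,\tilde F_j)$ equals $\sqrt2\,\epsilon$ when $i\ne j$ and $\epsilon$ when $i=j$.

For $\rho=0$ the multiplicity is $k$. The minimax error at fixed $\alpha$ is then of order $\sqrt{(\log k)/n}$, and it is infinite if $k=\infty$.

Now let $\rho>0$. At any point $z$ the three residuals in each plane sum to $-3\rho$, so their squares sum to at least $3\rho^2$. Among any $s$ spaces, one therefore has squared distance from $z$ at least

$$\frac{3\rho^2}{s}\binom s3=\frac{\rho^2(s-1)(s-2)}2 .$$

It follows that

$$m(\kappa)\le2+\sum_{t\ge1}e^{-\kappa\rho^2t^2/2}\le2+\sqrt{\frac{\pi}{2\kappa\rho^2}} .$$

For $\rho=n^{-1/2}$ this gives $m(n/108)<16$. The minimax error is then of order $n^{-1/2}$, and Corollary 2 gives full rate adaptation, even for $k=\infty$. The two collections have the same cardinality and the same ordered moduli.

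### 4.2. Partially specified patterns

Let $F_j=\{f\in\mathbb R^D:f_i=b_{ji}\text{ for }i\in S_j\}$, where $b_{ji}=\pm1$ and the coordinates outside $S_j$ are unrestricted. For $x\in\{\pm1\}^D$ let $h_j(x)$ be the number of $i\in S_j$ with $x_i\ne b_{ji}$, and put

$$\mathcal N(\delta)=\max_x\sum_j\delta^{h_j(x)} .$$

This is the largest expected number of patterns left uncontradicted when the coordinates of $x$ are erased independently with probability $\delta$. We have $d(x,F_j)^2=4h_j(x)$ and $d(z,F_j)^2\ge h_j(\operatorname{sign}z)$. Hence Corollary 1 gives

$$(1-\alpha)^2\,\mathcal N(e^{-4n})\le\ell(n,\alpha)\le\alpha^{-2}\,\mathcal N(e^{-n/54})^2 .$$

Thus the list size in Gaussian noise is governed by the list size under erasures, for arbitrary sets $S_j$. Related comparisons between erasures and errors are known for linear codes, where every coordinate is specified [10].

## 5. Proofs

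We shall use the identity

$$E_z\big(dP_f/dP_z\big)^2=E_f\big(dP_f/dP_z\big)=e^{n\|f-z\|^2}.$$

By the Cauchy–Schwarz inequality it implies, for every bounded statistic $\psi$,

$$(E_f\psi)^2\,e^{-n\|f-z\|^2}\le E_z\psi^2.\tag{7}$$

We also need a standard form of the minimax theorem. Give the set of $[0,1]$-valued statistics the weak topology of $L^2(P_0)$. It is compact, and so is any countable power of it. All $P_f$ have the same null sets.

**Lemma 1.** *Let $\mathcal D$ be a nonempty closed convex subset of such a power, and let $R_a:\mathcal D\to[0,\infty]$ be a family of convex lower semicontinuous functions. Suppose that for each finitely supported probability $\pi$ some $\delta\in\mathcal D$ has $\sum\pi_aR_a(\delta)\le1$. Then some $\delta\in\mathcal D$ has $R_a(\delta)\le1$ for all $a$.*

**Proof.** By compactness we may assume that the family is finite. Let $\mathcal S$ be the set of real vectors which dominate $(R_a(\delta))_a$ for some $\delta$. It is nonempty, convex, closed and upward closed, and it lies in the nonnegative orthant.

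If $(1,\dots,1)\notin\mathcal S$, strict separation gives a probability vector $\pi$ with $\inf_{x\in\mathcal S}\pi\cdot x>1$. This persists after mixing $\pi$ with a small multiple of the uniform distribution. Then all $\pi_a$ are positive, and the hypothesis provides a point of $\mathcal S$ with $\pi\cdot x\le1$. This is a contradiction. $\square$

**Proof of Theorem 1.** Consider part (i). The functions $\hat p\mapsto w_jE_f\hat p_j^{-1/2}$ are convex. By Fatou's lemma they are lower semicontinuous in norm, and hence weakly. By Lemma 1 it suffices to fix a random pair $(J,f)$ with finitely many values and $f\in F_J$, and to find $\hat p_j\ge0$ with sum at most one such that

$$E\,w_J\hat p_J^{-1/2}\le1.\tag{8}$$

Discard the indices that $J$ does not take, and set $\hat p_j=0$ for them. Project the observation onto the span $V$ of the values of $f$. We may then write $Y=f+n^{-1/2}Z$, where $Z$ is standard normal in the finite-dimensional space $V$ and independent of $(J,f)$. Let $C_j\subset F_j$ be the convex hull of the values of $f$ on $\{J=j\}$. Put

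$$\lambda=\frac\eta{1+2\eta}<\frac12,\qquad u=\lambda n,\qquad\kappa=c_\eta n=\frac{u}{4(1+2\eta)^2}.$$

*Step 1: fitting a mixture.* This step uses the optimality condition for mixture likelihoods [15], which is also that of rate–distortion theory [17]. Related decompositions of measures appear in [8].

Let $\varphi_z(y)=e^{-u\|y-z\|^2/2}$ and $S_q(y)=\int\varphi_z(y)\,q(dz)$. Maximize $E\log S_q(Y)$ over subprobability measures $q$ on $V$. This set is vaguely compact, $S_q(y)$ is vaguely continuous in $q$, and $\log S_q\le0$. The objective is therefore upper semicontinuous by Fatou's lemma, and it is finite at a point mass. So a maximizer $q$ exists, and it has mass one.

Put $K(z,y)=\varphi_z(y)/S_q(y)$. Comparing $q$ with $(1-t)q+t\delta_z$ gives

$$E\,t^{-1}\log\big(1+t(K(z,Y)-1)\big)\le0.$$

For $0<t\le1/2$ the integrand is at least $-2\log2$. Letting $t\to0$ and using Fatou's lemma,

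$$EK(z,Y)\le1\qquad\text{for every }z\in V.\tag{9}$$

Since $\int K(z,y)\,q(dz)=1$, equality holds in (9) for $q$-almost every $z$.

Given $(J,f,Y)$, draw $U$ and $U'$ independently from $K(z,Y)\,q(dz)$. Then $U$ has law $q$. For $q$-almost every $z$ and all $h\in V$, (9) gives

$$E\big[e^{u\langle Y-z,h\rangle}\mid U=z\big]=e^{u\|h\|^2/2}\,EK(z+h,Y)\le e^{u\|h\|^2/2}.\tag{10}$$

In particular $Y-U$ is integrable, and hence so is $U$. Define

$$p_j(z)=P(J=j\mid U=z)>0,\qquad b(j,z)=E[Y-U\mid J=j,U=z].$$

By Jensen's inequality the left side of (10) is at least $p_j(z)e^{u\langle b(j,z),h\rangle}$. Taking $h=b(j,z)$ yields

$$e^{u\|b(j,z)\|^2/4}\le p_j(z)^{-1/2}.\tag{11}$$

*Step 2: Stein's identity.* The following computation is familiar from the analysis of exponential weights [14]. We have

$$\nabla_yK(z,y)=u\,\big(z-E[U'\mid Y=y]\big)K(z,y).$$

For bounded measurable $\psi$, the function $y\mapsto\int\psi(j,z)K(z,y)\,q(dz)$ is bounded and continuously differentiable. Its gradient is integrable because $E\|U\|<\infty$. Gaussian integration by parts, conditionally on $(J,f)$, gives

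$$E\big[(Y-f)\,\psi(J,U)\big]=\frac un\,E\big[(U-U')\,\psi(J,U)\big].$$

Therefore

$$E[Y-f\mid J,U]=\lambda\,\big(U-E[U'\mid J,U]\big).\tag{12}$$

*Step 3: the resolvent.* On integrable functions of $(J,U)$ define the Markov operator

$$M\psi(J,U)=E[\psi(J,U')\mid J,U].$$

It does not change the index $J$. It preserves expectations, since $(J,U')$ and $(J,U)$ have the same law. In particular it is a contraction on $L^1$.

Let $x(j,z)=z$ and $g(j,z)=E[f\mid J=j,U=z]\in C_j$. Then (12) reads $x+b-g=\lambda(x-Mx)$, that is,

$$\big((1-\lambda)I+\lambda M\big)x=g-b.$$

Since $\lambda<1/2$, this can be inverted in $L^1$:

$$x=\sum_{s\ge0}(-1)^sa_sM^sg-\sum_{s\ge0}(-1)^sa_sM^sb,\qquad a_s=\frac{\lambda^s}{(1-\lambda)^{s+1}}.\tag{13}$$

The coefficients satisfy

$$\sum_{s\text{ even}}a_s=\frac{1-\lambda}{1-2\lambda}=1+\eta,\qquad\sum_{s\text{ odd}}a_s=\frac{\lambda}{1-2\lambda}=\eta.$$

Each $M^sg(J,U)$ lies in the compact convex set $C_J$. Hence the first series in (13) lies in $(1+\eta)C_J-\eta C_J\subset F_J^\eta$. Put $\Delta=d(U,F_J^\eta)$ and $N=(1+2\eta)^{-1}\sum a_sM^s$. We have shown that almost surely

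$$\Delta\le(1+2\eta)\,(N\|b\|)(J,U).\tag{14}$$

*Step 4: using the local Kraft inequality.* Let

$$A=E\,w_J\,p_J(U)^{-1/2}=E\sum_jw_j\,p_j(U)^{1/2},$$

which is finite. The operator $N$ is Markov, fixes $J$ and preserves expectations. So (14), Jensen's inequality and (11) give

$$E\,w_Je^{\kappa\Delta^2}\le E\,w_J\,N\big(e^{u\|b\|^2/4}\big)=E\,w_Je^{u\|b\|^2/4}\le A.$$

On the other hand, applying (3) at the point $U$,

$$E\,\frac{w_Je^{-\kappa\Delta^2}}{p_J(U)}=E\sum_jw_je^{-\kappa\, d(U,F_j^\eta)^2}\le1.$$

The Cauchy–Schwarz inequality applied to these two bounds gives $A^2\le A$, so $A\le1$.

Finally put $\hat p_j=E[p_j(U)\mid Y]$. These statistics sum to one. Since $U$ and $J$ are independent given $Y$, Jensen's inequality gives $E\,w_J\hat p_J^{-1/2}\le A$. This proves (8) and part (i).

For part (ii), let $z\in\mathbb H$, $f\in F_j$ and $\Lambda=dP_z/dP_f$. By (4), $\hat p_j>0$ almost surely. Hölder's inequality gives

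$$1=E_f\big[(\hat p_j\Lambda)^{1/4}\,\hat p_j^{-1/4}\,\Lambda^{-1/4}\big]\le(E_z\hat p_j)^{1/4}\,w_j^{-1/2}\,e^{n\|f-z\|^2/4}.$$

Hence $w_j^2e^{-n\,d(z,F_j)^2}\le E_z\hat p_j$. Summing over $j$ completes the proof. $\square$

**Proof of Corollary 1.** For the lower bounds, apply (7) to the probability, given $Y$, that $j$ is listed. Take the supremum over $f\in F_j$ and sum over $j$. This gives $(1-\alpha)^2m(n)\le\ell$ for any list of size at most $\ell$ with error at most $\alpha$. The case $\ell=1$ gives the bound on $\alpha^*(n)$.

For the upper bounds we may assume that $m=m_\eta(c_\eta n)$ is finite. Use Theorem 1 with $w_j=1/m$. The list $\{j:\hat p_j\ge(\alpha/m)^2\}$ has at most $(m/\alpha)^2$ elements, and its error is at most $\alpha$ by Markov's inequality.

To choose one index, take the one with $\hat p_j>1/2$ if it exists. Markov's inequality for the nonnegative variable $\hat p_j^{-1/2}-1$ bounds the error by $(m-1)/(\sqrt2-1)$. For affine subspaces take $\eta=1/4$. $\square$

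**Proof of Proposition 1.** Put $\beta=\bar\Phi(\sqrt n\,\epsilon')$ and $\beta'=\bar\Phi(\sqrt n\,\epsilon)$. For rational $t$ define the convex sets

$$A_t=\{f\in F:Tf+r\le t\},\qquad B_t=\{g\in F':Tg-r'>t\}.$$

By the assumption on $\omega$ they are at distance at least $\epsilon+\epsilon'$. If both are nonempty, separation gives a unit vector $v$ and a number $c$ such that $\langle f,v\rangle\le c-\epsilon'$ on $A_t$ and $\langle g,v\rangle\ge c+\epsilon$ on $B_t$.

The test $\phi_t=1(Y(v)>c)$ can equal $1$ under $f\in A_t$ only on the event $\mathcal E_t=\{W(v)\ge\sqrt n\,\epsilon'\}$. It can equal $0$ under $g\in B_t$ only on $\mathcal E'_t=\{W(v)\le-\sqrt n\,\epsilon\}$. If one of the sets is empty, use a constant test and empty events. The essential point is that these events do not depend on the parameter.

We seek $[0,1]$-valued statistics $H_t$, nondecreasing in $t\in\mathbb Q$, such that

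$$\frac{E_f(1-H_t)}{2\beta}\le1\quad(f\in A_t),\qquad\frac{E_gH_t}{2\beta'}\le1\quad(g\in B_t).\tag{15}$$

By Lemma 1 it suffices to bound a finite weighted average of the left sides. Let $t_1<\dots<t_Q$ be the thresholds involved, and index the tests and events by $1,\dots,Q$. Let $\pi_i$ and $\pi_i'$ be the total weights of the constraints of the first and second kind at $t_i$, so that $\sum(\pi_i+\pi_i')=1$.

Let $\hat s\in\{0,\dots,Q\}$ be the smallest maximizer of

$$s\mapsto\sum_{l\le s}\big(\pi_l'\phi_l-\pi_l(1-\phi_l)\big),$$

and set $H_t=1(t>t_{\hat s})$, where $t_0=-\infty$.

Suppose that $f\in A_{t_i}$ and $H_{t_i}=0$. Then $\hat s\ge i$, and $f\in A_{t_l}$ for all $l\ge i$. Comparing $\hat s$ with $i-1$ shows that for some $s\ge i$

$$\sum_{l=i}^s\pi_l\le\sum_{l=i}^s(\pi_l+\pi_l')\,1_{\mathcal E_l}.\tag{16}$$

Let $\mathcal I$ be the set of $i$ for which (16) holds for some $s\ge i$. It depends only on $W$.

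We now argue as in the rising sun lemma [16]. Take the least element of $\mathcal I$ together with an interval $[i,s]$ satisfying (16), then the least element of $\mathcal I$ beyond $s$, and so on. These intervals are disjoint and cover $\mathcal I$. Hence

$$\sum_{i\in\mathcal I}\pi_i\le\sum_l(\pi_l+\pi_l')\,1_{\mathcal E_l},\qquad\text{and so}\qquad\sum_i\pi_iP(i\in\mathcal I)\le\beta.$$

The constraints of the first kind therefore contribute at most $1/2$ to the average.

Similarly, if $g\in B_{t_i}$ and $H_{t_i}=1$, then $\hat s<i$, and comparing $\hat s$ with $i$ gives

$$\sum_{\hat s<l\le i}\pi_l'\le\sum_{\hat s<l\le i}(\pi_l+\pi_l')\,1_{\mathcal E'_l}.$$

The same covering from the right bounds the contribution of the second kind by $1/2$. Thus statistics satisfying (15) exist.

Given such statistics, let $\xi$ be an independent uniform variable on $(0,1)$ and put $\hat T=\inf\{t\in\mathbb Q:H_t\ge\xi\}$. For rational $t$ we have $P(\hat T>t)\le E(1-H_t)$ and $P(\hat T<t)\le EH_t$. Letting $t\downarrow Tf+r$ and $t\uparrow Tg-r'$ proves the two claims. A claim with an infinite radius is trivial. $\square$

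**Proof of Theorem 2.** Let $f\in F_l$. By (4) and Markov's inequality, $P_f(l\notin L)\le\alpha/2$. Also, $\sum_{j\in L}(\alpha w_j/2)^2\le1$ always.

Condition on the first observation and suppose that $l\in L$. Then

$$\inf_{i\in L}\hat T_{i,l}\ \le\ \inf_{i\in L}\sup_{j\in L}\hat T_{i,j}\ \le\ \sup_{j\in L}\hat T_{l,j}.$$

By Proposition 1, the probability that the left side is below $Tf-r_l$ or the right side is above $Tf+r_l$ is at most

$$4\sum_{j\in L}\bar\Phi\big(\sqrt{n/2}\,\epsilon_j\big)\le2\sum_{j\in L}e^{-n\epsilon_j^2/4}=2\sum_{j\in L}\Big(\frac{\alpha w_j}3\Big)^3\le\frac\alpha2 .$$

This proves the first assertion.

If the weights are nonincreasing, then $\epsilon_j$ is nondecreasing. The radii $r_j=\omega(2\epsilon_j,G_j)$ are then nonnegative and nondecreasing, and $\omega(\epsilon_i+\epsilon_j,F_i,F_j)\le r_{\max(i,j)}$. So (5) holds, and (6) follows because $2\sqrt{12}<7$. $\square$

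**Proof of Corollary 2.** For linear $T$ and intersecting convex sets, the ordered modulus is concave and nonnegative at zero. As noted in [5], it follows that $\omega(t\epsilon,G_j)\le t\,\omega(\epsilon,G_j)$ for $t\ge1$. Use (6) with $w_j=1/m$, take $t=7\sqrt{\log(3m/\alpha)}/(2z_\alpha)\ge1$, and compare with the lower bound in (1). $\square$

**Proof of Theorem 3.** The dilation of $\tilde F_j$ is $F_j^\eta\times\mathbb Re_j$, so the new collection has the same multiplicity as the old one. The upper bound follows from (6) with constant weights, since $\omega(\epsilon,\tilde G)\le\sqrt2\,\epsilon$ and $7\sqrt2<10$.

For the lower bound, suppose that $\hat T$ has error greater than $r$ with probability at most $\alpha$ throughout $\tilde G$. Fix $a>2r$. Write the observation as $(Y,X)$, according to the two components of the parameter, and let $\psi(Y,X)=P(\hat T>r\mid Y,X)$.

Let $\Lambda_j(X)$ be the likelihood ratio of the mean $ae_j$ against the mean zero. When $X$ has mean zero, the variables $\Lambda_j-1$ are centered and orthogonal, with variance $e^{na^2}-1$. Put

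$$\gamma_j(y)=E_0\big[\psi(y,X)(\Lambda_j(X)-1)\big].$$

Since $\psi$ takes values in $[0,1]$, Bessel's inequality gives

$$\sum_j\gamma_j(y)^2\le\tfrac14\big(e^{na^2}-1\big).$$

For $f\in F_j$, both $(f,0)$ and $(f,ae_j)$ belong to $\tilde G$. Therefore

$$E_f\gamma_j(Y)=P_{(f,ae_j)}(\hat T>r)-P_{(f,0)}(\hat T>r)\ge1-2\alpha.$$

Apply (7) to $\gamma_j$, take the supremum over $f\in F_j$, and sum over $j$. Taking the supremum over $z$ then gives

$$4(1-2\alpha)^2\,m(n)\le e^{na^2}-1.$$

Letting $a\downarrow2r$ completes the proof. $\square$
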